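# Can Two Wrong Labels Make Sharpness-Aware Minimization Learn the Opposite Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is considered robust to label noise because it impedes memorization. We prove that this same mechanism can make SAM learn the opposite of the correct classifier. The setting is the two-layer convolutional ReLU model in which Chen et al. (2023) showed that SAM outperforms stochastic gradient descent (SGD). Let $p$ be the label noise rate. Over a wide window of perturbation radii, SAM first reaches test error $p+o(1)$. It then goes on to fit every training label, with test error $1-p-o(1)$. Two flipped labels are enough. With the same data, initialization and learning rate, SGD fits every label with test error $p+o(1)$. We locate both ends of the window up to logarithmic factors. The inversion occurs because SAM lets the network memorize the clean examples but not the mislabeled ones, which can then be fitted only by reversing the signal.

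## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after a short ascent step. Its gains over SGD are especially large when some training labels are wrong (Baek et al., 2024).

Chen et al. (2023) gave an explanation for convolutional ReLU networks on data made of signal and noise patches. The ascent step deactivates the neurons that are about to memorize a noise patch, which leaves time to learn the signal. Their theorem uses SAM for an initial phase and then fits the training set with SGD.

This explanation raises a question. A mislabeled example that cannot be memorized keeps a large loss, so it keeps producing gradients. *What do those gradients do to the network?* We show that they can reverse the signal, however many clean examples oppose them.

Let $\tau$ be the perturbation radius, $\sigma_0$ the initialization scale, $B$ the batch size and $m$ the width.

**Theorem 1.1 (Informal statement of Theorems 3.2, 4.1 and 4.3).** *Let $\theta=\tau/(\sigma_0\sqrt{Bm})$. Under Condition 3.1, with high probability, long training with SAM has the following outcomes.*

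| Radius | Training labels fitted | Test error |
|---|---|---|
| $\theta\le 1$, including SGD | all | $p+o(1)$ |
| $\tilde\Omega(1)\le\theta\le\tilde O(p^{-1/2})$ | all | $1-p-o(1)$ |
| $\theta\ge\tilde\Omega(p^{-1/2})$ | exactly the clean ones | $p+o(1)$ |

We call the middle regime *inverted overfitting*. The paper makes three contributions.

- We prove that SAM can misclassify almost every test point on a problem where SGD is almost Bayes optimal. For full-batch training on $n$ examples, one flipped label per class suffices, and the window of radii spans a factor $\tilde\Theta(\sqrt n)$.
- We determine both ends of the window, and the time of the inversion, up to logarithmic factors. Switching to SGD before that time preserves the correct classifier. Switching after it preserves the inverted one.
- We compute the range of preactivations that the ascent step deactivates for each example. Its width is proportional to the example's loss derivative relative to the rest of its batch. Removing this dependence removes the inversion.

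**Notation.** The letters $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors. We write $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=1$, and $\psi(z)=1/(1+e^z)$. The standard Gaussian upper tail is $\bar\Phi$.

## 2 Preliminaries

### 2.1 Data Distribution

We use the model of Chen et al. (2023). As in their gradient formulas, the signal patch carries the true label.

**Definition 2.1.** Fix $\mu\in\mathbb R^d$ and $P\ge2$. The true label, or *class*, $\hat y$ is uniform on $\{\pm1\}$. The observed label is $y=-\hat y$ with probability $p$ (the example is *flipped*) and $y=\hat y$ otherwise (it is *clean*). The input $x$ has one patch equal to $\hat y\mu$. Its other $P-1$ patches are copies of one independent $\mathcal N(0,\sigma_p^2I)$ vector.

Let $\xi$ be the sum of the noise patches, and put $D=(P-1)^2\sigma_p^2d$. Then $\xi\sim\mathcal N(0,(D/d)I)$.

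### 2.2 Neural Network and Training Loss

The network applies filters $w_{j,r}$, for $j\in\{\pm1\}$ and $r\in[m]$, to every patch. Since $\sigma$ is positively homogeneous, its output is

$$
f(W,x)=\phi(W,\hat y\mu)+\phi(W,\xi),\qquad \phi(W,v)=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},v\rangle).
$$

For a set $I$ of training examples, let $L_I(W)=|I|^{-1}\sum_{i\in I}\log(1+e^{-y_if(W,x_i)})$. The training set $S$ has $n$ examples. The test error is $L^{0-1}_{\mathcal D}(W)=\mathbb P(yf(W,x)\le0)$.

### 2.3 Training Algorithm

The entries of $W^0$ are independent $\mathcal N(0,\sigma_0^2)$ variables. Each epoch partitions $S$ into batches of size $B$. On a batch $I$, SAM takes the step

$$
\widetilde W=W+\tau\frac{\nabla L_I(W)}{\|\nabla L_I(W)\|_F},\qquad W\leftarrow W-\eta\nabla L_I(\widetilde W).
$$

SGD is the case $\tau=0$. We use the normalized parameters

$$
\chi=\frac{n\|\mu\|_2^2}{D},\qquad s=\sigma_0\sqrt D,\qquad h=\frac{\eta D}{Bm},\qquad\theta=\frac{\tau}{\sigma_0\sqrt{Bm}}.
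$$

Each epoch lasts $h$ units of time, so $W(t)$ denotes the weights after $t/h$ epochs. We condition on the labels and the batches, which may be chosen in any way independent of the noise vectors and of $W^0$.

## 3 Result for SGD

All our results use the following condition. Its parameter $K$ should be thought of as logarithmic, and we follow training up to time $e^K$.

**Condition 3.1.** Let $\delta\in(0,1/2)$ and $\Lambda=\log(mn/\delta)$. For some $K$ exceeding a large absolute constant:

1. The signal strength and noise rate satisfy $\chi,p\in[e^{-K/4},K^{-8}]$.
2. The width and dimension satisfy $m\ge K^{60}\Lambda(\chi p)^{-2}$ and $d\ge K^{60}n^4\Lambda(s\chi p)^{-2}$.
3. The initialization and radius satisfy $s(\sqrt\Lambda+\theta\sqrt B)\le K^{-8}$.
4. The learning rate satisfies $h\le s/(nK^4)$.
5. Every batch has $(1\pm1/K)B/2$ clean examples and $(1\pm1/K)pB/2$ flipped examples from each class.

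The exponents are not optimized. For independent labels and random reshuffling, Chernoff's bound gives item 5 with probability $1-\delta$ once $pB\ge CK^2\log(ne^K/(h\delta))$. Item 5 also holds, with $p=2/n$, for full-batch training on nearly balanced classes with one flipped label in each.

For a concrete instance of the latter, take $P=2$, $\sigma_p=1$ and $\|\mu\|_2=d^\alpha$ with any fixed $\alpha\in(1/4,1/2)$. Let $m=d$ be a sufficiently large power of $n$, and set $s=n^{-2}$, $h=n^{-4}$, $\delta=1/n$ and $K=\log^2n$. For large $n$, the condition holds for every $\theta\le n$. A small constant $p$ is also allowed, by taking $K$ and $\chi$ constant.

Put $\epsilon_0=e^{-1/s^2}$. By item 3, $\epsilon_0\le(\delta/(mn))^{K^{16}}$.

**Theorem 3.2 (Benign overfitting for SGD and small radii).** *Assume Condition 3.1 and $0\le\theta\le1$. With probability at least $1-\delta$, for every $t\in[K,e^K]$:*

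1. *Every training label is fitted, and $L_S(W(t))\le C/t$.*
2. *The test error is at most $p+\epsilon_0$.*

For $\theta=0$ this parallels Theorem 3.2 of Chen et al. (2023), which assumes a smaller initialization. We include it so that SGD and SAM are compared under identical conditions.

### 3.1 Analysis of the Mini-Batch Updates

We use the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023). It follows by differentiating $L_I$.

**Lemma 3.3.** *For every $\tau\ge0$, the iterates have the form*

$$
w_{j,r}=w^0_{j,r}+j\gamma_{j,r}\frac{\mu}{\|\mu\|_2^2}+\sum_{i=1}^n jy_i\rho_{j,r,i}\frac{\xi_i}{D}.
$$

*The coefficients start at zero. With $\tilde g_i=\psi(y_if(\widetilde W,x_i))$, a step on batch $I$ changes them by*

$$
\Delta\gamma_{j,r}=\frac{h\chi}{n}\sum_{i\in I}y_i\hat y_i\tilde g_i\,\sigma'(\langle\tilde w_{j,r},\hat y_i\mu\rangle),\qquad
\Delta\rho_{j,r,i}=h\tilde g_i\,\sigma'(\langle\tilde w_{j,r},\xi_i\rangle)\mathbf 1_{i\in I}.
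$$

We extend the coefficients to real $t$ by linear interpolation between the ends of epochs. For a class $a\in\{\pm1\}$ and an example $i$, define

$$
\Gamma_a=\frac1m\sum_r\big[\sigma(\gamma_{a,r}-\tfrac1K)-\sigma(-\gamma_{-a,r}-\tfrac1K)\big],\qquad N_i=\frac1m\sum_r\rho_{y_i,r,i},
$$

$$
M_i=y_i\hat y_i\Gamma_{\hat y_i}+N_i,\qquad g_i=\psi(M_i).
$$

Here $\Gamma_a$ measures the signal learned for class $a$, and $N_i$ measures the memorization of example $i$. Lemma A.2 shows that $M_i$ approximates the margin, so $g_i$ approximates the size of the loss derivative. The shift by $1/K$ excludes neurons whose activation on the signal is ambiguous.

For $\theta\le1$, all examples are memorized at comparable rates and every $g_i$ has order $1/(1+t)$. The clean majority therefore decides the sign of the signal. At larger radii this balance fails.

## 4 Result for SAM

Let $R=K^{21}/(\chi p)$. By item 1 of Condition 3.1, $R\le K^{21}e^{K/2}$, which is far below the horizon $e^K$.

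**Theorem 4.1 (Inverted overfitting).** *Assume Condition 3.1 and*

$$
K^8\le\theta\le K^{-8}p^{-1/2}.
$$

*With probability at least $1-\delta$, both of the following hold.*

1. *For every $t\in[K/\chi,\,1/(\chi p)]$, the test error is at most $p+\epsilon_0$.*
2. *For every $t\in[R,e^K]$, every training label is fitted, $L_S(W(t))\le C/(\chi t)$, and*
$$
L^{0-1}_{\mathcal D}(W(t))\ge1-p-\epsilon_0.
$$

These radii are small: the ascent step changes the output on each example of the batch by only $O(K^{-8})$. It acts through the activation pattern.

**Corollary 4.2 (Switching to SGD).** *On the event of Theorem 4.1, switch to SGD at a time $t_s$ in either of the two intervals. The corresponding bound on the test error persists throughout $[t_s,e^K]$. Moreover, $L_S(W(t))\le C/(t-t_s)$ for $t_s+K^2\le t\le e^K$.*

There is no conflict with Theorem 4.1 of Chen et al. (2023). Their proof stops SAM at time $1/(12\chi)$, and their radius is larger than item 3 permits.

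The next theorem shows that the upper end of our window is correct up to logarithms. It also gives a remedy.

**Theorem 4.3 (No overfitting).** *Assume Condition 3.1 and one of the following:*

1. *$\theta\ge K\sqrt{\Lambda/p}$.*
2. *$\theta\ge K\sqrt\Lambda$, and the ascent step uses the linear loss $-B^{-1}\sum_{i\in I}y_if(W,x_i)$ in place of $L_I$.*

*With probability at least $1-\delta$, for every $t\in[K/\chi,e^K]$, exactly the clean training labels are fitted and the test error is at most $p+\epsilon_0$.*

### 4.1 Selective Noise Memorization

Lemma 4.3 of Chen et al. (2023) shows that, at their radius, the ascent step deactivates every active neuron that would memorize a noise patch. We need a two-sided, quantitative version.

**Lemma 4.4 (Informal statement of Lemma A.2).** *For $i\in I$, the ascent step deactivates $w_{y_i,r}$ on $\xi_i$ essentially when $0\le\langle w_{y_i,r},\xi_i\rangle<s\beta_i$, where*

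$$
\beta_i\asymp\theta\,\frac{g_i}{\big(B^{-1}\sum_{k\in I}g_k^2\big)^{1/2}}.
$$

We call $\beta_i$ the *barrier* of example $i$. Initial preactivations are nearly $\mathcal N(0,s^2)$, so about a $\bar\Phi(\beta_i)$ fraction of the neurons lie beyond it. Training has three stages.

1. **The signal is learned.** At first every barrier has order $\theta$, and nothing is memorized. The clean loss derivatives fall toward their equilibrium value, which is about $p$.
2. **The clean examples are memorized.** The flipped examples come to dominate the denominator, which stays of order $\sqrt p$. The clean barriers collapse when $g_i$ is about $\sqrt p/\theta$. This happens before equilibrium if $\theta\ll p^{-1/2}$.
3. **The signal is reversed.** Memorization now keeps the clean losses negligible, while the flipped examples remain behind their barriers. They control the gradient of the signal and drive it through zero.

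The proof has two delicate points. Memorization reinforces itself, so we must show that no clean example is left behind in the second stage. In the third stage, the two classes cross zero at different times. We must show that their losses never differ enough to lower the barrier of a flipped example.

## 5 Related Work

**Sharpness-Aware Minimization.** The closest work is Chen et al. (2023), from which we take the model and the idea of deactivation. Andriushchenko et al. (2023) showed that SAM pushes ReLU preactivations downward. Andriushchenko and Flammarion (2022) observed that SAM eventually fits noisy labels, and Baek et al. (2024) attributed its early robustness to the perturbed Jacobian. Sun and Lin (2026) proved stability bounds for smooth activations, with a radius that shrinks with the training horizon. Xie et al. (2024) used a different loss in the ascent step for another purpose.

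Several failures of SAM are known. Si and Yun (2023) and Park et al. (2025) showed that it can fail to reach a minimizer. Wen et al. (2023) found empirically that it can select flat solutions that generalize poorly. Schliserman et al. (2025) constructed smooth convex problems on which it has constant excess risk. Theorem 4.1 gives an asymptotically maximal excess classification error, at vanishing training loss, in the model used to explain SAM's advantage. We know of no earlier proof that SAM can do worse than random guessing.

**Benign Overfitting in Neural Networks.** Analyses under label noise often bound the ratios of the loss derivatives (Chatterji and Long, 2021; Kou et al., 2023). In our window these ratios become large enough to outweigh the clean majority. George et al. (2023) found benign, non-benign and non-overfitting regimes for the hinge loss as the signal strength varies. For classification, the taxonomy of Mallinar et al. (2022) ends at chance-level error, and inverted overfitting lies beyond it. The idea that the cost of memorizing examples decides which shared feature an interpolator uses appears in Sagawa et al. (2020). Here the optimizer itself creates the unequal costs.

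## 6 Conclusion

Preventing the memorization of mislabeled examples can be harmful when clean examples can still be memorized. SAM creates this situation over a wide range of radii, and two wrong labels then reverse the classifier.

Our results are asymptotic, and we report no experiments. They require large width and dimension, a small initialization, and flipped examples of both classes in every batch. Very small batches, times beyond $e^K$, and the logarithmic gaps between the three regimes remain open.

## A Preliminary Lemmas

We write $x\simeq y$ for $x=(1+O(1/K))y$. Since $|(\log\psi)'|\le1$, changing the argument of $\psi$ by $O(1/K)$ preserves its value up to $\simeq$. Time derivatives are taken almost everywhere. Set

$$
\nu=\frac{s}{nK^3},\qquad z^0_{j,r,i}=\langle w^0_{j,r},\xi_i\rangle,\qquad Q_i(x)=\frac1m\#\{r:z^0_{y_i,r,i}\ge xs\}.
$$

Also let $\bar\xi_0=\mu/\|\mu\|_2$ and $\bar\xi_i=\xi_i/\sqrt D$ for $i\in[n]$.

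**Lemma A.1.** *With probability at least $1-\delta$, the following hold for all indices.*

- (E1) $|\langle\bar\xi_i,\bar\xi_k\rangle-\mathbf 1_{i=k}|\le\iota:=C\sqrt{\Lambda/d}$ for $0\le i,k\le n$.
- (E2) Both $|z^0_{j,r,i}|$ and $|\langle w^0_{j,r},\mu\rangle|$ are at most $Cs\sqrt\Lambda$.
- (E3) $\sup_x|Q_i(x)-\bar\Phi(x)|\le\chi pK^{-29}$.
- (E4) For each class $a$, at least $m/3$ indices $r$ have $\langle w^0_{a,r},a\mu\rangle\ge0$, and $|\phi(W^0,a\mu)|\le\chi/K$.
- (E5) A fresh $\xi$ has $|\phi(W^0,\xi)|\le\chi/K$ with probability at least $1-\epsilon_0/2$.

*Proof.* Gaussian, chi-square and binomial tail bounds give (E1), (E2) and the first part of (E4).

Given $\xi_i$, the variables $z^0_{y_i,r,i}/s$ are independent $\mathcal N(0,\|\bar\xi_i\|_2^2)$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds by $2e^{-2mx^2}$ the probability that their empirical distribution function deviates anywhere by more than $x$. Hence the error in (E3) is $O(\sqrt{\Lambda/m}+\iota)=O(\chi pK^{-30})$.

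An $l$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2l^2)}$. For fixed $v$ with $\|v\|_2^2\le2D$, the function $\phi(W^0,v)$ has mean zero and is $(2s/\sqrt m)$-Lipschitz in $W^0/\sigma_0$. Therefore

$$
\mathbb P(|\phi(W^0,v)|>\chi/K)\le2e^{-K^{50}\Lambda/s^2}.
$$

This completes (E4). Since $\mathbb P(\|\xi\|_2^2>2D)\le e^{-d/8}\le e^{-K^{50}\Lambda/s^2}$, averaging over $\xi$ and applying Markov's inequality gives (E5). ∎

From now on we work on this event, and the analysis of training is deterministic. We use continuity arguments: we assume some inequalities up to a time $t\le e^K$ and derive strict versions of them. Every such argument includes the standing hypothesis

$$
\max_{j,r,i}\rho_{j,r,i}\le R,\qquad\max_{j,r}|\gamma_{j,r}|\le\chi R. \tag{A.1}
$$

We verify its strict version in the proof of each theorem.

**Lemma A.2.** *Consider a step on batch $I$ in the epoch containing $t$. Let $z_{j,r,i}=\langle w_{j,r},\xi_i\rangle$ and $\tilde z_{j,r,i}=\langle\tilde w_{j,r},\xi_i\rangle$, and let $\rho_{j,r,i}$ be the coefficient just before the step. Suppressing the indices $j,r,i$,*

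$$
|z-z^0-jy_i\rho|\le\nu,\qquad \big|\tilde z-z^0-jy_i\big(\rho-s\beta_i\sigma'(z)\big)\big|\le\nu. \tag{A.2}
$$

*The first bound holds for all $i$ and the second for $i\in I$, with numbers $\beta_i\ge0$ satisfying*

$$
\beta_i\simeq\frac{\theta g_i(t)}{\big(B^{-1}\sum_{k\in I}A_kg_k(t)^2\big)^{1/2}},\qquad A_k:=\frac1m\sum_{j,r}\sigma'(z_{j,r,k})\in\big[\tfrac12-O(\tfrac1K),\,2\big]. \tag{A.3}
$$

*In particular, $s\beta_i\le2K^{-8}$. Moreover,*

$$
|\langle\tilde w_{j,r},\mu\rangle-j\gamma_{j,r}(t)|<1/K,\qquad a\,\phi(W,a\mu)=\Gamma_a(t)+O(1/K).
$$

*The margin of example $i$ at $W$, and at $\widetilde W$ if $i\in I$, is $M_i(t)+O(1/K)$.*

*Proof.* Within an epoch, each coefficient varies by at most $h$. By (A.1), the coefficients of $\sqrt D(w_{j,r}-w^0_{j,r})$ on $\bar\xi_0,\dots,\bar\xi_n$ have $\ell_1$ norm $O(nR)$. By (E1), the inner products of $w_{j,r}-w^0_{j,r}$ with $\xi_i$ and $\mu$ therefore equal $jy_i\rho_{j,r,i}$ and $j\gamma_{j,r}$, up to an error $O(nR\iota)\le\nu/2$. This gives the first bound in (A.2). It also gives $A_k\ge Q_k(\nu/s)=1/2-O(1/K)$.

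Let $\hat g_k=\psi(y_kf(W,x_k))$ for $k\in I$. Then

$$
\nabla_{w_{j,r}}L_I(W)=-\frac{j\sqrt D}{Bm}\Big(b_{j,r}\bar\xi_0+\sum_{k\in I}y_k\hat g_k\sigma'(z_{j,r,k})\bar\xi_k\Big),
$$

where $|b_{j,r}|\le\sqrt{\chi/n}\,\|\hat g\|_1\le\sqrt\chi\,\|\hat g\|_2$. The Gram matrix of the $\bar\xi_k$ is within $(n+1)\iota$ of the identity in operator norm, so

$$
\|\nabla L_I(W)\|_F^2\simeq\frac{D}{B^2m}\sum_{k\in I}A_k\hat g_k^2>0.
$$

Define $\beta_i$ by $s\beta_i=\tau D\hat g_i/(Bm\|\nabla L_I(W)\|_F)$. Since $\tau\sqrt{D/m}=\theta s\sqrt B$, this gives (A.3) with $\hat g$ in place of $g(t)$. By (E1),

$$
\tilde z-z=-jy_is\beta_i\sigma'(z)+O(\theta sB\iota).
$$

The error term is at most $\nu/2$, which proves the second bound in (A.2).

The ascent step moves each filter by $O(\tau/\sqrt m)$. It thus changes $\langle w_{j,r},\mu\rangle$ by $O(\theta s\sqrt B)=O(K^{-8})$. Together with (E2), this shows that the inner products with $\mu$ and $\xi_i$ under consideration are within $O(K^{-8})$ of $j\gamma_{j,r}(t)$ and $jy_i\rho_{j,r,i}(t)$. The remaining claims follow because $\sigma$ is 1-Lipschitz. In particular $\hat g_k\simeq\tilde g_k\simeq g_k(t)$, which completes (A.3). ∎

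Lemmas 3.3 and A.2 imply

$$
0\le\rho_{j,r,i}'\le2g_i,\qquad|\gamma_{j,r}'|\le2\chi\max_ig_i. \tag{A.4}
$$

They also describe the signal. For a batch $I$ of the current epoch, put

$$
G_a^I=\frac\chi B\sum_{i\in I,\ \hat y_i=a}y_i\hat y_i\tilde g_i,
$$

and let $G_a$ be its average over the batches of the epoch. A neuron is always active on at least one of $\pm\mu$. Hence:

- (S1) $\gamma'_{j,r}$ is an average over batches of terms, each equal to $G^I_+$, $G^I_-$ or $G^I_++G^I_-$.
- (S2) $\gamma'_{j,r}=G_j$ when $\gamma_{j,r}>1/K$, and $\gamma'_{j,r}=G_{-j}$ when $\gamma_{j,r}<-1/K$.
- (S3) $\Gamma_a'=\omega_aG_a$ for some $\omega_a\in[0,2]$. If all $\gamma_{j,r}>1/K$, or all $\gamma_{j,r}<-1/K$, then $\omega_a=1$.

Each example appears in one batch per epoch, so it has one barrier per epoch.

**Lemma A.3.** *Fix an example $i$.*

1. *If $\beta_i\le x$ in the current epoch, then $N_i'\ge\frac12Q_i(x+1/K)\,g_i$.*
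2. *A neuron $(y_i,r)$ with $z^0_{y_i,r,i}<-\nu$ is never active on $\xi_i$, before or after the ascent step.*
3. *Suppose that $\beta_i\ge x$ in all but at most $s/(Kh)$ of the epochs begun before $t$. Then $\rho_{y_i,r,i}(t)\le2s/K$ whenever $z^0_{y_i,r,i}<(x-3/K)s$. Consequently,*
$$
N_i(t)\le2s/K+Q_i(x-3/K)\max_r\rho_{y_i,r,i}(t).
$$
*For $x=K$, this gives $N_i(t)\le K^{-2}$.*

*Proof.* For part 1, every neuron counted by $Q_i(x+1/K)$ has $\tilde z\ge s/K-\nu>0$. For part 2, (A.2) gives $z,\tilde z<0$ as long as $\rho=0$, so $\rho$ never moves.

For part 3, we may assume $z^0\ge-\nu$. We claim that $\rho\le3\nu+hk$ when $k$ exceptional epochs have occurred. This bound is at most $2s/K$. An exceptional epoch adds at most $h$ to $\rho$. In any other epoch there are two cases.

- If $z\ge0$, then $\tilde z\le z^0+2s/K-xs+\nu<0$, so $\rho$ does not change.
- If $z<0$, then $\rho<\nu-z^0\le2\nu$, so $\rho\le3\nu$ after the step.

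This proves the claim by induction. Finally, (E3) gives $Q_i(K-1)R\le e^{-K^2/3}R+K^{-8}\le2K^{-8}$, which yields the last assertion. ∎

**Lemma A.4.** *Suppose that all $\rho_{j,r,i}\le R'$ and all $|\gamma_{j,r}|\le\chi R'$, where $R'\le R$. With probability at least $1-\epsilon_0$, a fresh $\xi$ satisfies*

$$
|\phi(W,\xi)|\le\chi/K+10R'\chi pK^{-30}.
$$

*In particular, the test error is at most $p+\epsilon_0$ if both $\Gamma_a\ge1/2$, and at least $1-p-\epsilon_0$ if both $\Gamma_a\le-1/2$.*

*Proof.* By (E1), $\sqrt{D/d}\,\|w_{j,r}-w^0_{j,r}\|_2\le b:=2R'\sqrt{n/d}$. Hence $m^{-1}\sum_{j,r}|\langle w_{j,r}-w_{j,r}^0,\xi\rangle|$ has mean at most $2b$ and is $2b$-Lipschitz in $\sqrt{d/D}\,\xi$. It exceeds $5b/s$ with probability at most $e^{-2/s^2}\le\epsilon_0/2$. Now use (E5) and $\sqrt{n/d}\le s\chi pK^{-30}$.

The resulting bound is below $1/4$, while $\hat y\,\phi(W,\hat y\mu)=\Gamma_{\hat y}+O(1/K)$. This determines the sign of $\hat yf(W,x)$ in both cases. ∎

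## B Proofs for SGD

*Proof of Theorem 3.2.* Assume that all $|\gamma_{j,r}|\le1$, so that $g_i\asymp e^{-N_i}$.

For $t\le1$, (A.4) gives $g_i\asymp1$. By (A.3), $\beta_i\le C_0$ for an absolute constant $C_0$. A constant fraction of the neurons $(y_i,r)$ have $z^0_{y_i,r,i}\ge(C_0+1)s$. These are updated on $\xi_i$ in every epoch up to time 1, by which time they have $\rho\ge c$. Since $s\beta_i\le2K^{-8}$ always holds, (A.2) shows that they are also updated in every later epoch.

Thus $N_i'\asymp e^{-N_i}$, and $g_i\asymp1/(1+t)$ for all $i$. Since $p\le K^{-8}$, the balance of the batches gives $G_a^I\asymp\chi/(1+t)$. By (S1) and (A.4),

$$
\gamma_{j,r}\asymp\chi\log(1+t)=O(\chi K),\qquad\rho_{j,r,i}=O(K).
$$

These bounds close the continuity argument, including (A.1). All margins are at least $\log(1+t)-C$, which proves part 1.

For $t\ge K$, (E1) gives $j\langle w_{j,r}-w^0_{j,r},\mu\rangle\ge\gamma_{j,r}-O(nK\iota)\ge c\chi$. Hence no summand of $a\,\phi(W,a\mu)$ has decreased since initialization, and each summand counted in (E4) has increased by at least $c\chi/m$. So $a\,\phi(W,a\mu)\ge c\chi/3-\chi/K$.

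Lemma A.4 with $R'=CK$ bounds the output on the test noise by $2\chi/K$, with probability at least $1-\epsilon_0$. This proves part 2. ∎

## C Proofs for SAM

### C.1 Signal Learning Without Memorization

Define $\bar\Gamma(t)$ by $\bar\Gamma+e^{\bar\Gamma}=1+\chi t/2$, and let $\bar g=\psi(\bar\Gamma)$. Then $\bar\Gamma'=\chi\bar g/2$.

**Lemma C.1.** *As long as all $N_i\le1/K$:*

1. *$\Gamma_a\ge0$ and $e^{\Gamma_a}\asymp\min\{1+\chi t,1/p\}$.*
2. *$\gamma_{a,r}=\Gamma_a+O(1/K)$, and all $\gamma_{j,r}>1/K$ once $t\ge1/\chi$.*
3. *$\Gamma_a=\bar\Gamma+O(1/K)$ for $t\le1/(K\chi p)$.*

*Proof.* In class $a$, clean examples have $g_i\simeq\psi(\Gamma_a)$, and flipped examples have $g_i\simeq\psi(-\Gamma_a)=e^{\Gamma_a}\psi(\Gamma_a)$. Therefore

$$
G_a^I=\frac\chi2\psi(\Gamma_a)\Big[1-pe^{\Gamma_a}+O\Big(\frac{1+pe^{\Gamma_a}}K\Big)\Big].
$$

While all $|\gamma_{j,r}|\le1$, (S1) gives $\gamma'_{j,r}\asymp\chi$. So at a time $t_0=C/(K\chi)$, all $\gamma_{j,r}$ exceed $1/K$ and are $O(1/K)$.

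While they stay above $1/K$, we have $\gamma'_{a,r}=\Gamma_a'=G_a$. Then $(\Gamma_a+e^{\Gamma_a})'$ equals $\chi/2$ times the bracket above. This derivative is at most $\chi$, has order $\chi$ when $pe^{\Gamma_a}\le1/2$, and is negative when $pe^{\Gamma_a}\ge2$. In particular, $\Gamma_a$ never falls below $\Gamma_a(t_0)$, so the $\gamma_{j,r}$ do stay above $1/K$. Parts 1 and 2 follow.

For $t\le1/(K\chi p)$ the bracket is $1+O(1/K)$, and integration gives part 3. ∎

### C.2 A Three-Stage Analysis

Assume the hypotheses of Theorem 4.1, and put $\kappa=\sqrt{p/2}/\theta$. Then

$$
p/\kappa\le2K^{-8},\qquad\kappa\le K^{-8}\sqrt p,\qquad\theta/\sqrt p\ge K^{24}. \tag{C.1}
$$

Define $\zeta$ by $\bar\Phi(\zeta)=\chi K^{-3}$, so that $1\le\zeta\le2\sqrt K$. Since $|(\log\bar\Phi)'(x)|\le x+1$ for $x\ge0$, (E3) gives

$$
Q_i(x)\asymp\chi K^{-3}\quad\text{whenever }x\simeq\zeta. \tag{C.2}
$$

Define three times by

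$$
\bar g(t_1)=\zeta\kappa,\qquad t_1'=t_1+\frac{K^4}{\chi\kappa},\qquad t_2=t_1'+\frac{K^2}p.
$$

They satisfy $1/\chi\le t_1\le4/(\chi\kappa)$ and $\chi p\,t_2=O(K^{-4})$.

#### C.2.1 First Stage

**Lemma C.2.** *All $N_i\le1/K$ on $[0,t_1]$. During this period, every flipped example has barrier at least $K$.*

*Proof.* Assume that all $N_i\le1/K$. By Lemma C.1, clean examples have $g_i\simeq\bar g$ and flipped examples have $g_k,\tilde g_k\ge1/3$.

*Flipped examples.* By (A.3), $\beta_k\ge c\theta\ge K$. Lemma A.3(3) gives $N_k\le K^{-2}$.

*The denominator in (A.3).* Fix a flipped example $k$. By Lemma A.3(2), the neurons with $j=y_k$ contribute at most $1/2+O(1/K)$ to $A_k$.

Now consider a neuron with $j=-y_k$. By (A.2), it is active on $\xi_k$ if $\rho<z^0-\nu$ and inactive if $\rho>z^0+\nu$. Whenever it is active at the step containing $k$, we have $\tilde z\ge s\beta_k-2\nu>0$, so $\rho$ increases by at least $h/3$. By (E2), $\rho\ge z^0-\nu$ from time 1 onward. After that time, the neuron is active in at most $7\nu/h$ of the steps containing $k$.

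Call a step after time 1 *exceptional* if the neurons with $j=-y_k$ contribute more than $pB/K$ to the sum of $A_k$ over the flipped $k\in I$. There are at most $2pn$ flipped examples. The number of exceptional steps is therefore at most

$$
\frac{2pn\cdot7\nu/h}{pB/K}\le\frac s{Kh}.
$$

*Clean examples.* If $\bar g\ge K\kappa$, then

$$
\beta_i\ge\frac{c\theta\bar g}{\sqrt{p+\bar g^2}}\ge c\min\{\theta,\bar g/\kappa\}\ge\zeta.
$$

If $\zeta\kappa\le\bar g<K\kappa$, then $t\ge2$, and $\bar g^2\le p/K$ by (C.1). At a step that is not exceptional,

$$
B^{-1}\sum_{k\in I}A_kg_k^2\le(1+O(1/K))\,p/2,
$$

and hence $\beta_i\ge(1-O(1/K))\zeta$.

By (A.4), $\rho_{y_i,r,i}\le3\int_0^{t_1}\bar g\,dt=6\bar\Gamma(t_1)/\chi\le6K/\chi$. Lemma A.3(3) and (C.2) now give

$$
N_i\le2s/K+C\chi K^{-3}\cdot K/\chi=O(K^{-2}).
$$

This closes the continuity argument. ∎

#### C.2.2 Second Stage

**Lemma C.3.** *On $[t_1,t_2]$, all $\gamma_{j,r}>1/K$, $\gamma_{a,r}=\Gamma_a+O(1/K)$, and every flipped example has $\beta_k\ge K$ and $N_k\le K^{-2}$. Also,*

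$$
\frac c{\sqrt K\,\kappa}\le e^{\Gamma_a}\le\frac{CK^4}\kappa. \tag{C.3}
$$

*Every clean example has $g_i(t_2)\le Cp/K^2$.*

*Proof.* We always have $G_a\ge-\chi p$. While all $\gamma_{j,r}>1/K$, it follows that $\gamma_{a,r}$, $\Gamma_a$ and the clean margins $M_i$ decrease by at most $\chi pt_2=O(K^{-4})$ over any subinterval. The signal coefficients are large at $t_1$, so they stay above $1/K$. By (S2) and (S3), $\gamma_{a,r}-\Gamma_a$ is constant. We also obtain

$$
\psi(\Gamma_a)\le(1+O(1/K))\zeta\kappa,
$$

which gives the lower bound in (C.3).

While a flipped example has $N_k\le1/K$, it has $g_k\simeq1$ and $\beta_k\ge c\theta\ge K$. Lemma A.3(3) then keeps $N_k\le K^{-2}$. Retaining only the flipped terms in the denominator of (A.3), we find for every clean example that

$$
\beta_i\le(1+O(1/K))\,g_i/\kappa\le(1+O(1/K))\,\zeta. \tag{C.4}
$$

By Lemma A.3(1) and (C.2), $N_i'\ge c\chi K^{-3}g_i$.

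Suppose that $g_i>\kappa$ throughout $[t_1,t_1']$. Then $N_i(t_1')\ge cK$, so $g_i(t_1')\le2\zeta\kappa e^{-cK}<\kappa$, a contradiction. Hence $g_i\le\kappa$ at some time in this interval. Since $M_i$ can decrease by only $O(K^{-4})$, we have $g_i\le2\kappa$ on $[t_1',t_2]$.

On $[t_1',t_2]$, (C.4) gives $\beta_i\le3$, so $N_i'\ge cg_i$. The function $x=M_i+\chi p(t-t_1')$ therefore satisfies $x'\ge ce^{-x}$. Integrating,

$$
g_i(t)\le\frac C{1+t-t_1'}. \tag{C.5}
$$

This gives the bound at $t_2$.

Finally, $\Gamma_a'$ is at most $\chi$ times the largest clean $g_i$ in class $a$. Thus $(e^{\Gamma_a})'\le\chi$, which gives $e^{\Gamma_a}\le CK^4/\kappa$ up to $t_1'$. By (C.5), the further increase in $\Gamma_a$ is at most $C\chi\log(1+K^2/p)\le1$. ∎

#### C.2.3 Third Stage

Put $v_a=\psi(-\Gamma_a)$, and introduce the slow time $u=\chi p(t-t_2)/2$.

**Lemma C.4.** *There is a $u_2\le2K^{20}$ such that the following hold for $t\in[t_2,e^K]$. For every flipped example $k$ and every clean example $i$ of class $a$,*

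$$
N_k\le1/K,\qquad g_i\le pv_a/K. \tag{C.6}
$$

*Moreover, $-3\le d\Gamma_a/du\le0$ and*

$$
\frac1{2+3u}\le v_a\le\frac3{3+\max\{u-u_2,0\}}. \tag{C.7}
$$

*Proof.* By Lemma C.3, (C.6) holds strictly at $t_2$. Assume it up to the current time. Flipped examples of class $a$ then have $g_k\simeq v_a$, and every batch has $G_a^I\simeq-\chi pv_a/2$. By (S1) and (S3),

$$
\frac{d\gamma_{j,r}}{du}\le-\frac34\min_av_a,\qquad-3v_a\le\frac{d\Gamma_a}{du}\le0. \tag{C.8}
$$

The first bound holds even for neurons near zero, whichever class activates them.

*The clean losses stay small.* For a clean example of class $a$, (A.3) gives

$$
\beta_i\le\frac{C\theta g_i}{\sqrt p\,v_a}\le\frac{C\theta\sqrt p}K\le1.
$$

So $N_i'\ge cg_i$ by Lemma A.3(1). Differentiating in $t$,

$$
\Big(\log\frac{g_i}{v_a}\Big)'=-(1-g_i)(\Gamma_a'+N_i')-(1-v_a)\Gamma_a'\le3\chi pv_a-cg_i.
$$

Since $\chi\le K^{-8}$, this is negative whenever $g_i\ge pv_a/(2K)$. Thus $g_i\le pv_a/(2K)$, which holds at $t_2$, persists.

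*Both classes cross zero.* Let $u_1$ be the first slow time at which some $\gamma_{j,r}$ equals $1/K$. Before $u_1$, (S3) gives

$$
\frac d{du}\big(\Gamma_a-e^{-\Gamma_a}\big)=-1+O(1/K).
$$

By (C.1) and (C.3), $\Gamma_a(t_2)\le\log(1/p)\le K/4$. Hence $u_1\le K$, and $\Gamma_a=\Gamma_a(t_2)-u+O(1)$ for $u\le u_1$.

By (C.3), the two values $\Gamma_a(t_2)$ differ by at most $4.5\log K+C$. The relation $\gamma_{a,r}=\Gamma_a+O(1/K)$ holds until $u_1$, at which time one of the $\Gamma_a$ is $O(1/K)$. Therefore

$$
\max_{j,r}\gamma_{j,r}\le4.5\log K+C\le5\log K-1\quad\text{at }u_1.
$$

By (C.8), $d(e^{-\Gamma_a})/du\le3$. Since $\Gamma_a\ge0$ at $u_1$,

$$
v_a\ge\frac1{2+3\max\{u-u_1,0\}}. \tag{C.9}
$$

Set $u_2=u_1+K^{20}$. By (C.8) and (C.9), each $\gamma_{j,r}$ decreases between $u_1$ and $u_2$ by at least $\frac14\log(1+\frac32K^{20})\ge5\log K$. So all $\gamma_{j,r}<-1/K$ from $u_2$ onward.

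For $u\ge u_2$, (S3) gives $d(e^{-\Gamma_a})/du\simeq1-v_a\ge1/2$. Together with (C.9), this proves (C.7).

*The flipped examples are not memorized.* By (C.7), $\max_av_a\le CK^{20}\min_av_a$ at all times. By (C.6), the denominator in (A.3) is at most $C\sqrt p\max_av_a$. Hence (C.1) gives

$$
\beta_k\ge\frac{c\theta}{\sqrt p\,K^{20}}\ge K
$$

for every flipped $k$. The same bound held in the first two stages, so Lemma A.3(3) gives $N_k\le K^{-2}$.

Both inequalities in (C.6) have now been improved strictly. ∎

### C.3 Test Error Analysis

*Proof of Theorem 4.1.* We first verify (A.1). As long as it holds, Lemma C.4 gives

$$
\int_0^t\max_ig_i\le t_2+\frac C{\chi p}(u_2+K)\le\frac{CK^{20}}{\chi p}\le\frac R4.
$$

By (A.4), all $\rho_{j,r,i}\le R/2$ and all $|\gamma_{j,r}|\le\chi R/2$. So (A.1) holds up to time $e^K$.

Let $K/\chi\le t\le1/(\chi p)$. In the first stage, $\Gamma_a\ge1$ by Lemma C.1. In the second, $\Gamma_a\ge3$ by (C.3). In the third, $u\le1/2$, so $\Gamma_a$ has fallen by at most $3/2$. Lemma A.4 gives part 1.

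For $t\ge R$ we have $u-u_2\ge\chi pt/3$. By (C.7), $v_a\le9/(\chi pt)\le9K^{-21}$, so both $\Gamma_a\le-1$. Lemma A.4 gives the lower bound on the test error.

By (C.6) and Lemma A.2, all training margins are positive. Since $\log(1+e^{-z})\le2\psi(z)$ for $z\ge0$,

$$
L_S(W(t))\le Cp\max_av_a\le\frac C{\chi t}.
$$

This proves part 2. ∎

*Proof of Corollary 4.2.* By Lemmas C.1–C.4, $|\Gamma_a(t_s)|\le2K$. After the switch $\beta_i=0$, so $N_i'\asymp g_i$ by Lemma A.3(1) and (A.4).

Assume that each $\Gamma_a$ stays within $1/2$ of $\Gamma_a(t_s)$, and put $X_i=y_i\hat y_i\Gamma_{\hat y_i}(t_s)+N_i$. Then

$$
g_i\asymp\psi(X_i),\qquad (X_i+e^{X_i})'\asymp1,\qquad X_i(t_s)\ge-2K.
$$

Consequently $X_i$ increases by $O(K)$ up to time $e^K$, and $\int_{t_s}^tg_i=O(K)$ for every $i$. By Lemma 3.3, each $\rho_{j,r,i}$ moves by $O(K)$ and each $\gamma_{j,r}$ moves by $O(\chi K)$. This closes the continuity argument, including (A.1).

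At $t_s$ the two $\Gamma_a$ are both at least $1$ or both at most $-1$, so Lemma A.4 continues to apply. For $t\ge t_s+K^2$ we have $e^{X_i}\ge c(t-t_s)$, which bounds the training loss. ∎

*Proof of Theorem 4.3.* Assume that all $N_i\le1/K$.

In case 1, Lemma C.1 shows that all clean $g_i$ are comparable to $q:=\psi(\Gamma_+)\ge cp$, and that all flipped $g_k\ge1/3$. Every barrier is therefore at least

$$
\frac{c\theta q}{\sqrt{p+q^2}}\ge c\theta\sqrt p\ge cK\sqrt\Lambda.
$$

In case 2, the proof of Lemma A.2 applies with every $\hat g_k$ in the ascent step replaced by $1$. The only change to its statement is that $g_i(t)$ and $g_k(t)$ become $1$ in (A.3). Every barrier is then at least $\theta/2\ge K\sqrt\Lambda/2$.

In both cases, (E2) and Lemma A.3(3) give $\rho_{y_i,r,i}\le2s/K$ for all $r$ and $i$. A coefficient with $j=-y_i$ increases only when $\rho\le z^0+s\beta_i+\nu$, so it stays below $1$. Lemma C.1 gives $|\gamma_{j,r}|\le K$. These bounds close the continuity argument, including (A.1).

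For $t\ge K/\chi$, Lemma C.1 gives $\Gamma_a\ge1$. The training margins equal $y_i\hat y_i\Gamma_{\hat y_i}+O(1/K)$, so exactly the clean ones are positive. Lemma A.4 bounds the test error. ∎
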